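# Sequential Federated Learning Beyond the $1/R^2$ Barrier

Claude

*Autonomous unpublished manuscript*

**Abstract.** In sequential federated learning (SFL), one model travels from client to client, and the clients keep no state. Li and Lyu (2025) showed that, with local SGD, data heterogeneity causes an error of order $1/(MR^2)$ for $M$ clients and $R$ rounds on smooth strongly convex objectives, and that this rate is tight. We show that the rate can be beaten by changing only the local solver. Under the same assumptions and random client order, a solver with two gradient evaluations per visit reduces the heterogeneity error to $\tilde{\mathcal O}(1/R^3)$, with no dependence on $M$ or the dimension. A deterministic version attains $\tilde{\mathcal O}(1/R^4)$ for fixed $M$, and every smaller exponent with a constant polynomial in $M$. In the non-convex case, the exponent improves from $2/3$ to $3/4$ and $4/5$, respectively. None of this requires second derivatives. If the Hessians are uniformly continuous, we further prove that SFL in exact arithmetic converges faster than every polynomial. If they are Hölder continuous, accuracy $\varepsilon$ takes only $\exp(\mathcal O((\log\log(1/\varepsilon))^2))$ rounds.

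## 1 Introduction

Federated learning trains one model on data held by many clients. Parallel FL (PFL) averages local models at a server (McMahan et al., 2017). Sequential FL (SFL) needs no server: each client updates the model it receives and hands it on (Chang et al., 2018). The whole memory of an SFL system is therefore a single vector.

This makes heterogeneous data costly. A client can contribute its gradient only by moving the model, so the next client evaluates its gradient at a displaced point. Li and Lyu (2025) measured this drift for local SGD. On smooth strongly convex objectives, they proved matching upper and lower bounds of order $1/(MR^2)$, whatever the number of local steps. They closed by asking what changes with new algorithms or with assumptions on the Hessians. We study the question behind both directions:

*Is the $1/R^2$ error unavoidable when stateless clients pass nothing but the model?*

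There are two reasons to expect that it is.

1. **No control variates.** SVRG (Johnson and Zhang, 2013) and SCAFFOLD (Karimireddy et al., 2020) remove drift by storing a reference point or old gradients. SFL has nowhere to store them.
2. **No Taylor expansion.** Symmetric orderings and Richardson extrapolation cancel the leading term of an expansion in the learning rate. When gradients are merely Lipschitz, no such expansion exists. The hard instance of Li and Lyu has a jump in curvature at the optimum.

Nevertheless, the answer is no. Our contributions are as follows.

- We give a randomized local solver with heterogeneity terms $\tilde{\mathcal O}(R^{-3})$ in the strongly convex case and $\tilde{\mathcal O}(R^{-3/4})$ in the non-convex case (Theorem 1 and Corollary 2). It extrapolates in the *participation probability*. The leading drift is a polynomial in that probability, however rough the objectives are.
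- We derandomize the solver and obtain $\tilde{\mathcal O}(R^{-4})$ and $\mathcal O(R^{-4/5})$ for every client order (Theorem 3).
- We show that no polynomial lower bound holds once the Hessians are uniformly continuous (Theorem 4). The proof runs Newton's method inside the single vector of memory.

## 2 Related Work

*SFL and random reshuffling.* The bounds of Li and Lyu (2023, 2025) extend those for SGD with random reshuffling (Mishchenko et al., 2020; Safran and Shamir, 2020; Cha et al., 2023). Liu (2026) extended the analysis of reshuffling to larger learning rates. Optimized orders improve the dependence on $M$ (Lu et al., 2022). With a constant learning rate, however, no sequence of permutations improves the exponent $2$ (Cha et al., 2023).

*Higher-order cancellation.* Reversing the order helps on quadratics and under additional smoothness (Rajput et al., 2022; Shaw and Whalley, 2025; Nguyen et al., 2026). Emmanouilidis et al. (2026) combine reshuffling with Richardson extrapolation in the learning rate. The closest rate to ours is the $\tilde{\mathcal O}(R^{-4})$ of Chae et al. (2024), who combine extragradient steps, reversal and anchoring. Their result needs Lipschitz Hessians and a stored anchor, and Theorem 3 needs neither.

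*Splitting with little memory.* For two clients, Douglas–Rachford splitting converges without drift using one vector (Lions and Mercier, 1979). For three or more operators, exact splittings that use each resolvent once per iteration need more memory (Ryu, 2020; Malitsky and Tam, 2023). Our schemes are approximate and revisit clients, so those results do not apply.

*Borrowed ideas.* Our local update has the extragradient form of Korpelevich (1976). Negative steps are classical in high-order splitting (Suzuki, 1990) and were used in min-max optimization by Shugart and Altschuler (2025). Extrapolation of product formulas, including the use of Chebyshev nodes, appears in Low et al. (2019). The polynomial in Lemma 6 is the diagonal of a multilinear extension (Owen, 1972). Theorem 4 uses the compute–uncompute principle of reversible and catalytic computation (Bennett, 1973; Buhrman et al., 2014).

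## 3 Setup

*Notation.* We write $\|\cdot\|$ for the Euclidean and operator norms. The letters $c,C$ denote positive absolute constants that may change between occurrences. The notation $\tilde{\mathcal O}$ hides logarithms of $R$ and of the problem parameters.

*Problem formulation.* For $M\ge2$, we minimize
$$F(x)=\frac1M\sum_{m=1}^MF_m(x),\qquad x\in\mathbb R^d .$$
The model after $r$ rounds is $x^{(r)}$. We choose coordinates so that $x^{(0)}=0$, and write $A=F(x^{(0)})-F^*$ with $F^*=\inf F>-\infty$.

*Update rule of SFL.* In each round, the model visits every client once. A client $m$ that receives $z$ computes
$$y_k=\alpha_kz+\sum_{i<k}\alpha_{ki}\nabla F_m(y_i),\qquad k=1,\dots,J+1, \tag{1}$$
sends $y_{J+1}$ onward, and forgets everything. The scalar coefficients may depend on the client and the round. They are fixed before training, possibly from a public random seed, and do not depend on the data.

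Rule (1) includes local gradient descent, local momentum, weight decay, and passing the model on unchanged. Some restriction of this kind is necessary, because an arbitrary map could interleave the digits of two vectors.

*The new local solver.* Fix a learning rate $h>0$. For $w,w'\in[0,1]$, the *move* $w\to w'$ of client $m$ is
$$y=z+hw\nabla F_m(z),\qquad z^+=z-h(w'-w)\nabla F_m(y). \tag{2}$$
Think of $w$ as the weight that the client's gradient already has in the model. The client looks at the point where this weight is removed, and uses the gradient there to change the weight to $w'$.

For an integer $q\ge1$, a number $\nu\in(0,1]$ and $j=1,\dots,q$, define
$$\phi_j=\frac{(2j-1)\pi}{4q},\qquad n_j=\nu\sin^2\phi_j,\qquad a_j=\frac{(-1)^{j-1}}q\cot\phi_j,\qquad \theta=\Big(\sum_j\frac{|a_j|}{n_j}\Big)^{-1}.$$

> **Algorithm 1: SFL with participation extrapolation.** Repeat the following *block* of two rounds.
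>
> 1. Draw $j$ with probability $\theta|a_j|/n_j$ and set $t=n_j/M$.
> 2. Draw independent $\xi_1,\dots,\xi_M\sim\mathrm{Bernoulli}(t)$.
> 3. If $a_j>0$ (*forward block*), client $m$ makes the move $0\to\xi_m$ in the first round and $\xi_m\to t$ in the second.
> 4. If $a_j<0$ (*backward block*), it makes the move $t\to\xi_m$ in the first round and $\xi_m\to0$ in the second.

With stochastic gradients, each gradient in (2) is replaced by a fresh minibatch average, of size $MK$ if $\xi_m=1$ and of size $K$ otherwise. Since $t\le1/M$, a round uses at most $4MK$ samples in expectation. Local SGD with $K$ steps uses $MK$.

## 4 Convergence Analysis of SFL

### 4.1 Assumptions

Throughout, every $F_m$ is $L$-smooth, meaning that $\nabla F_m$ is $L$-Lipschitz. We use the assumptions of Li and Lyu (2025).

**Assumption 1.** Stochastic gradients are unbiased and have variance at most $\sigma^2$.

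**Assumption 2 (non-convex case).** For all $x$,
$$\frac1M\sum_m\|\nabla F_m(x)-\nabla F(x)\|^2\le\beta^2\|\nabla F(x)\|^2+\zeta^2 .$$

**Assumption 3 (strongly convex case).** Every $F_m$ is $\mu$-strongly convex, and $\frac1M\sum_m\|\nabla F_m(x^*)\|^2\le\zeta_*^2$ at the minimizer $x^*$. We write $\kappa=L/\mu$.

Under Assumption 3, smoothness and convexity give
$$\frac1M\sum_m\|\nabla F_m(x)\|^2\le4L(F(x)-F^*)+2\zeta_*^2\le2\kappa\|\nabla F(x)\|^2+2\zeta_*^2 .$$
Thus Assumption 2 holds with $\beta^2=2\kappa$ and $\zeta^2=2\zeta_*^2$. We use these values in the strongly convex case.

### 4.2 Upper Bounds under Random Reshuffling

**Theorem 1.** *Let Assumption 1 hold. Run Algorithm 1 with $\nu=1$ for an even number $R$ of rounds, with an independent uniformly random client order in each round. Suppose that the effective learning rate $\tilde\eta=\theta h$ satisfies*
$$2^{-q}\le\tilde\eta L\le\frac{c}{q^4(1+\beta^{2/3})},$$
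*and put $\mathcal E=q^4\tilde\eta L\sigma^2/(MK)+q^8\tilde\eta^3L^3\zeta^2$.*

- ***Strongly convex:*** *Under Assumption 3,*
$$\mathbb E[F(x^{(R)})-F^*]\le Ae^{-\mu\tilde\eta R/2}+C\mathcal E/\mu .$$
- ***Non-convex:*** *Under Assumption 2,*
$$\min_{r\le R}\mathbb E\|\nabla F(x^{(r)})\|^2\le\frac{4A}{\tilde\eta R}+C\mathcal E .$$

*Proof sketch.* Within a block, every client's weight changes by the same amount $\pm t$. Heterogeneity therefore cancels to first order in $h$, for every outcome of the coins.

To the next order, the look-back in (2) makes the evaluation point of client $m$ independent of $\xi_m$. Hence the round that moves between $\xi_m$ and $t$ has mean zero. The mean of the other round is a polynomial in $t$, whose linear term is a multiple of $\nabla F$ at the start of the block. Mixing forward and backward blocks extracts this term. The full proof is in Appendices A and B.

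**Corollary 2.** *With suitable $\tilde\eta$ and a logarithmic $q$, Algorithm 1 satisfies the following bounds.*

- ***Strongly convex:*** *If $R\ge C\kappa^{4/3}\log^5R$, then*
$$\mathbb E[F(x^{(R)})-F^*]=\tilde{\mathcal O}\Big(\frac{L\sigma^2}{\mu^2MKR}+\frac{L^3\zeta_*^2}{\mu^4R^3}+\frac A{R^4}\Big).$$
- ***Non-convex:***
$$\min_{r\le R}\mathbb E\|\nabla F(x^{(r)})\|^2=\tilde{\mathcal O}\Big(\sqrt{\frac{LA\sigma^2}{MKR}}+\frac{(L^3A^3\zeta^2)^{1/4}}{R^{3/4}}+\frac{LA(1+\beta^{2/3})}R\Big).$$

*Proof.* In the first case, take $q=\lceil\log_2R\rceil$ and $\tilde\eta=8\log R/(\mu R)$. In the second, take
$$\tilde\eta=\min\Big\{\frac c{q^4L(1+\beta^{2/3})},\ \Big(\frac{AMK}{L\sigma^2R}\Big)^{1/2},\ \Big(\frac A{L^3\zeta^2R}\Big)^{1/4}\Big\},$$
with the least $q$ for which $2^{-q}\le\tilde\eta L$. ∎

### 4.3 Upper Bounds for Arbitrary Orders

The $R^{-3}$ term comes from the variance of the coins. A balanced deterministic schedule reduces it further.

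**Theorem 3.** *Suppose that gradients are exact, and let $2\le p\le4$. There is a constant $C_p\le2^{\mathcal O(M)}$, which for $p<4$ also satisfies $C_p\le M^{\mathcal O(1/(4-p))}$, with the following property. For each $R\ge2$, a deterministic schedule of moves (2) achieves these bounds under every sequence of client orders.*

- ***Strongly convex:*** *Under Assumption 3, if $R\ge C_p\kappa^2\log R$, then*
$$F(x^{(R)})-F^*\le C_p\frac{\zeta_*^2}\mu\Big(\frac{\kappa\log R}R\Big)^p+\frac A{R^4}.$$
- ***Non-convex:*** *Under Assumption 2,*
$$\min_{r\le R}\|\nabla F(x^{(r)})\|^2\le C_p\Big[\zeta^{\frac2{p+1}}\Big(\frac{LA}R\Big)^{\frac p{p+1}}+\frac{LA(1+\beta)^{3/2}}R\Big].$$

The proof is in Appendix C.

### 4.4 Upper Bounds under Continuous Hessians

**Assumption 4.** We have $\|x^*\|\le D$ and $\|\nabla^2F_m(x)-\nabla^2F_m(y)\|\le\omega(\|x-y\|)$ for all $m,x,y$, where $\omega$ is nondecreasing and $\omega(s)\to0$ as $s\to0$.

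**Theorem 4.** *Suppose that gradients are exact and Assumptions 3 and 4 hold. The following guarantees are attained by deterministic solvers of the form (1), under every sequence of client orders. The hidden constants depend on $M,L,\mu,D,\zeta_*,\omega$ and $p$, but not on the dimension.*

- ***Continuous Hessians:*** *For every $p>0$, one can achieve $F(x^{(R)})-F^*=\mathcal O(R^{-p})$.*
- ***Hölder Hessians:*** *If $\omega(s)=Hs^\chi$ with $H>0$ and $\chi\in(0,1]$, then one can achieve $F(x^{(R)})-F^*\le\varepsilon$ with*
$$R=\exp\big(\mathcal O((\log\log(1/\varepsilon))^2)\big)\qquad(\varepsilon\to0).$$

*Proof sketch.* Suppose that the clients can jointly add any multiple of a point $\hat x$ to the message. They can then turn a message $z$ into $\hat x+\rho z$ with $\rho$ small, act on it, and undo the transformation. This gives access to the gradients and Hessians at $\hat x$ without losing $z$. The clients can therefore add any multiple of the next Newton iterate. Each Newton step multiplies the cost by a polylogarithmic factor, and few steps are needed. The full proof is in Appendix D.

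*Key points and limitations of Section 4.* Theorems 1 and 3 use only small steps, and Theorem 1 tolerates gradient noise. Theorem 4 uses very large coefficients, exact arithmetic and unrestricted local computation. It rules out polynomial lower bounds for rule (1), but is not a practical method.

## 5 Comparison with Existing Bounds

The table lists the heterogeneity terms, without logarithmic factors. The last two rows show only the dependence on $R$.

| Method | Strongly convex | Non-convex |
|---|---|---|
| PFL, local SGD (Koloskova et al., 2020) | $\dfrac{L\zeta_*^2}{\mu^2R^2}$ | $\dfrac{(L^2A^2\zeta^2)^{1/3}}{R^{2/3}}$ |
| SFL, local SGD (Li and Lyu, 2025) | $\dfrac{L\zeta_*^2}{\mu^2MR^2}$ | $\dfrac{(L^2A^2\zeta^2)^{1/3}}{M^{1/3}R^{2/3}}$ |
| SFL, Corollary 2 | $\dfrac{L^3\zeta_*^2}{\mu^4R^3}$ | $\dfrac{(L^3A^3\zeta^2)^{1/4}}{R^{3/4}}$ |
| SFL, Theorem 3 with $p=4$ | $R^{-4}$ | $R^{-4/5}$ |
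| SFL, Theorem 4 with Hölder Hessians | $\exp(-e^{\Omega(\sqrt{\log R})})$ | not covered |

Corollary 2 applies to the hard instances of Li and Lyu. Its heterogeneity term falls below theirs once $R$ exceeds $\kappa^2M$ by logarithmic factors. There is no contradiction, because their lower bound concerns local SGD with a constant positive learning rate. For fixed problem parameters and exact gradients, Theorem 3 reduces the rounds needed for accuracy $\varepsilon$ from order $\varepsilon^{-1/2}$ to $\tilde{\mathcal O}(\varepsilon^{-1/4})$.

*Key points and limitations of Section 5.* The gains appear at high accuracy, and local SGD keeps the better bound for small $R$. Our strongly convex stochasticity term has an extra factor $\kappa$. We do not improve the function-value bound in the general convex case. If extra vectors may be stored or sent, variance reduction remains preferable.

## 6 Conclusion

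The $1/R^2$ heterogeneity error is not forced by passing a single model between stateless clients. Two gradient evaluations per visit suffice to double the exponent, and continuity of the Hessians removes every polynomial barrier.

We have not proved matching lower bounds. The main open question is whether some polynomial barrier holds for all solvers (1) when the gradients are only Lipschitz. It is also open whether any solver improves on local SGD when $R\le M$.

## Appendix A. Analysis of One Block

Fix a block that starts at $x$, and assume for now that gradients are exact. Put
$$\lambda=hL\le1,\quad g_m=\nabla F_m,\quad\gamma=\|\nabla F(x)\|,\quad d_m=g_m(x)-\nabla F(x),\quad V^2=\frac1M\sum_m\|d_m\|^2 .$$
Then $\sum_md_m=0$ and $V\le\beta\gamma+\zeta$.

Number the visits $i=1,\dots,2M$. Visit $i$ is made by client $m_i$ and changes its weight by $s_i$. It has look-back point $y_i$ and output $z_i$, with $z_0=x$. Let $w^i\in[0,1]^M$ be the vector of weights after visit $i$. All coordinates of $w^0$ are equal.

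Define the actual and the ideal displacement by
$$\Delta=-h\sum_is_i\,g_{m_i}(y_i),\qquad\hat\Delta=-h\sum_is_i\,g_{m_i}(\hat y_i),\qquad\hat y_i=x-h\sum_{k\ne m_i}w^{i-1}_kd_k .$$

The weight of client $m$ travels a total distance $\ell_m=\xi_m+|t-\xi_m|$, and it never exceeds $\min\{1,\ell_m\}$. With $|\xi|=\sum_m\xi_m$, put
$$\ell=2|\xi|+1\ge\sum_m\ell_m,\qquad W=\sum_m\ell_m\|d_m\|,\qquad P=3h(W+\ell\gamma)e^{2\lambda\ell}.$$

**Lemma 5.** *For every outcome of the coins and every client order,*
$$\|\Delta\|\le h\gamma+\lambda\ell P,\qquad\|\hat\Delta\|\le h\gamma+h\lambda\ell W,\qquad\|\Delta-\hat\Delta\|\le2\lambda\ell^2(\lambda P+h\gamma).$$

*Proof.* Let $G=W+\ell\gamma$, so that $\sum_m\ell_m\|g_m(x)\|\le G$. Let $r_i=2\|z_i-x\|+hG$. By (2), we have $\|y_i-x\|\le r_{i-1}$, and hence
$$r_i\le(1+2\lambda|s_i|)\,r_{i-1}+2h|s_i|\,\|g_{m_i}(x)\| .$$
Since $r_0=hG$, this gives $r_i\le P$. So all $y_i$ and $z_i$ lie within $P$ of $x$. Also $\|\hat y_i-x\|\le hW$.

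The first two claims now follow from $\sum_is_ig_{m_i}(x)=\pm tM\nabla F(x)$ and $tM\le1$.

For the third claim, replace the gradients of the earlier visits by their values at $x$. This shows that $z_{i-1}$ is within $\lambda\ell P$ of
$$x-h\sum_k(w_k^{i-1}-w_k^0)g_k(x).$$
Because $w^0$ is constant and $\sum_kd_k=0$, that point is within $h\ell\gamma$ of $x-h\sum_kw_k^{i-1}d_k$. The look-back term in (2) is within $\lambda P+h\gamma$ of $hw^{i-1}_{m_i}d_{m_i}$. Therefore $\|y_i-\hat y_i\|\le2\ell(\lambda P+h\gamma)$. Multiply by $\lambda|s_i|$ and sum over $i$. ∎

**Lemma 6.** *Let the client orders be independent of $\xi$. Suppose that the first order of a forward block and the reverse of the second order of a backward block have one common law. Then*
$$\|\mathbb E\hat\Delta+\theta h\nabla F(x)\|\le\theta h\lambda V(\nu/2)^q,$$
*and the left side is zero if $q\ge M$. Moreover, $\nu/(9q^2)\le\theta\le\nu$, and $\theta/\nu$ depends only on $q$.*

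*Proof.* Condition on $j$ and on the orders. The ideal point of client $m$ does not involve $\xi_m$. In the round that moves between $\xi_m$ and $t$, its step is $\pm(t-\xi_m)$, which has mean zero. That round therefore contributes nothing to $\mathbb E\hat\Delta$.

For $n\in[0,1]$, define
$$\psi(n)=\frac1M\sum_m\mathbb E\Big[g_m\Big(x-h\sum_{k\text{ before }m}\xi_kd_k\Big)-g_m(x)\Big].$$
Here the $\xi_k$ are independent $\mathrm{Bernoulli}(n/M)$ variables, and the order has the common law. The function $\psi$ is a polynomial of degree at most $M-1$, and $\psi(0)=0$.

The first round of a forward block has mean $-hn_j(\nabla F(x)+\psi(n_j))$. In the second round of a backward block, client $m$ has step $-\xi_m$, and its ideal point involves the clients *after* it. By the assumption on the orders, that round has mean $+hn_j(\nabla F(x)+\psi(n_j))$. Averaging over $j$ gives
$$\mathbb E\hat\Delta=-\theta h\sum_ja_j\big(\nabla F(x)+\psi(n_j)\big). \tag{3}$$

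The $n_j$ are the roots of $T_q(1-2n/\nu)$, where $T_q$ is the Chebyshev polynomial. The Lagrange weights for evaluating at $n=0$ are
$$\frac{T_q(1)}{T_q'(\cos2\phi_j)(1-\cos2\phi_j)}=a_j .$$
Thus $\sum_ja_j=1$, and $\sum_ja_j\psi(n_j)=\psi(0)=0$ if $q\ge M$.

For general $q$, we bound $\psi^{(q)}$. The $q$-th derivative in $t$ of a $\mathrm{Bernoulli}(t)$ expectation is the sum of the expected mixed differences over all ordered $q$-tuples of distinct coordinates. For the function inside the expectation defining $\psi$, the mixed difference in coordinates $k_1,\dots,k_q$ has norm at most $2^{q-1}\lambda\|d_{k_1}\|$. Since $t=n/M$, we get $\|\psi^{(q)}\|\le2^{q-1}\lambda V$.

We also have $\prod_jn_j=2(\nu/4)^q$. The interpolation remainder formula, applied to each one-dimensional projection of $\psi$, gives
$$\Big\|\sum_ja_j\psi(n_j)\Big\|\le\frac{2^{q-1}\lambda V}{q!}\cdot2(\nu/4)^q\le\lambda V(\nu/2)^q .$$
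Together with (3), this proves the main claim.

Finally, $\sin\phi_j\ge(2j-1)/(2q)$ gives $|a_j|/n_j\le8q^2/(\nu(2j-1)^3)$, so $1/\theta\le9q^2/\nu$. Conversely, $1/\theta\ge\sum_j|a_j|/\nu\ge1/\nu$. The scaling in $\nu$ is immediate from the definition. ∎

## Appendix B. Proof of Theorem 1

### B.1 Moments of a Block

Since $t\le1/M$, we have $\mathbb Ee^{a|\xi|}\le\exp(e^a-1)$ for $a\ge0$. Moreover,
$$W\le V+2\sum_m\xi_m\|d_m\|,\qquad\Big(\sum_m\xi_m\|d_m\|\Big)^2\le|\xi|\sum_m\xi_m\|d_m\|^2 .$$
Conditioning on $\xi_m=1$ in each summand shows that $\mathbb E[e^{a\ell}W^2]=\mathcal O(V^2)$ for every fixed $a$.

Uniform orders satisfy the condition of Lemma 6, and $2^{-q}\le\tilde\eta L\le\lambda$. Lemmas 5 and 6 therefore give
$$\|\mathbb E\Delta+\theta h\nabla F(x)\|\le Ch(\lambda\gamma+\lambda^2V),\qquad\mathbb E\|\Delta\|^2\le Ch^2(\gamma^2+\lambda^2V^2). \tag{4}$$

### B.2 Gradient Noise

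Let $\bar\sigma=\sigma/\sqrt{MK}$. Condition on $j$, the coins and the orders. Use primes for the noisy run of the block from $x$, and write $\|\cdot\|_2$ for the root mean square norm.

A client with $\xi_m=0$ has weight at most $1/M$ and makes one nonzero step, of size at most $1/M$. A client with $\xi_m=1$ has gradient noise of variance at most $\bar\sigma^2$. So each look-back adds noise of norm at most $h\bar\sigma$, and
$$\|y_i'-y_i\|_2\le2\delta_{i-1}+h\bar\sigma,\qquad\text{where }\delta_i=\|z_i'-z_i\|_2 .$$

The noise added directly to the outputs is a martingale with total variance at most $h^2\ell\bar\sigma^2$. Hence
$$\delta_i\le h\ell\bar\sigma+\lambda\sum_{k\le i}|s_k|(2\delta_{k-1}+h\bar\sigma),$$
and Grönwall's inequality gives $\delta_i\le2h\ell\bar\sigma e^{2\ell}$. The martingale has mean zero, so the conditional mean of $\Delta'-\Delta$ has norm at most $5h\lambda\ell^2\bar\sigma e^{2\ell}$.

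Combining these bounds with (4), we obtain $\mathbb E\Delta'=-\theta h\nabla F(x)+b$, where
$$\|b\|\le Ch(\lambda\gamma+\lambda^2V+\lambda\bar\sigma),\qquad\mathbb E\|\Delta'\|^2\le Ch^2(\gamma^2+\lambda^2V^2+\bar\sigma^2).$$

### B.3 Descent

By smoothness and $V\le\beta\gamma+\zeta$,
$$\begin{aligned}\mathbb EF(x+\Delta')\le{}&F(x)-\theta h\gamma^2+Ch(\lambda+\lambda^2\beta+\lambda^3\beta^2)\gamma^2\\&+Ch\gamma(\lambda^2\zeta+\lambda\bar\sigma)+Ch(\lambda^3\zeta^2+\lambda\bar\sigma^2).\end{aligned}$$

The condition on $\tilde\eta$ and the bound $\theta\ge1/(9q^2)$ give $\lambda\le81c\,\theta/(1+\beta^{2/3})$. For small $c$, the last term of the first line is therefore at most $\theta h\gamma^2/4$. By Young's inequality, the first term of the second line is at most
$$\theta h\gamma^2/4+Ch(\lambda/\theta)(\lambda^3\zeta^2+\lambda\bar\sigma^2).$$
Since $\lambda\le\theta$, we conclude that
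$$\mathbb EF(x+\Delta')\le F(x)-\frac{\theta h}2\gamma^2+Ch(\lambda\bar\sigma^2+\lambda^3\zeta^2)\le F(x)-\frac{\tilde\eta}2\gamma^2+C\tilde\eta\,\mathcal E .$$

Summing over the $R/2$ blocks proves the non-convex bound. In the strongly convex case, use $\gamma^2\ge2\mu(F(x)-F^*)$ and unroll the recursion. ∎

## Appendix C. Proof of Theorem 3

### C.1 The Schedule

Forward blocks use the order $1,\dots,M$ in both passes, and backward blocks use $M,\dots,1$. This satisfies the condition of Lemma 6. We carry out one prescribed move per round, while all other clients pass the model on. A block then takes $2M$ rounds, whatever the actual client orders are.

We use one of two parameter choices:

- **(a)** $q=M$ and $\nu=1$;
- **(b)** $2\le q<M$ and $\nu=\lambda^{1/q}$.

Merge all outcomes $(j,\xi)$ with $|\xi|>q$ into one idle outcome that leaves the model unchanged. Its probability is zero in case (a) and at most $\nu^{q+1}\le\lambda$ in case (b). The number $S$ of outcomes satisfies
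$$M\le S\le1+q\min\{2^M,(M+1)^q\}.$$
In this appendix, $\lesssim$ hides factors bounded by a fixed polynomial in $S$.

Let $p_o$ be the probability of outcome $o$, and let $N_k(o)$ count its uses among the first $k$ blocks. Choose $o_k$ to maximize $kp_o-N_{k-1}(o)$. These numbers sum to one, so their maximum is positive. By induction, $N_k(o)-kp_o<1$ for all $o$. The deviations sum to zero, so
$$\sum_o|N_k(o)-kp_o|\le2S\qquad\text{for all }k. \tag{5}$$

A *window* runs the blocks $o_1,\dots,o_B$, where $B=\lfloor1/(96M\lambda)\rfloor$. The schedule repeats this window and idles in any leftover rounds. We assume that
$$\lambda\le\theta/\Lambda\qquad\text{and}\qquad\lambda\beta\le1, \tag{6}$$
where $\Lambda\ge96M$ is a sufficiently large polynomial in $S$.

### C.2 One Window

Let $\Delta_o(x)$ be the displacement of outcome $o$ from $x$, and put $\Gamma=\gamma+\lambda V\le2\gamma+\lambda\zeta$. Since $\ell\le3M$ and $W\le\ell\sqrt MV$, Lemma 5 gives, for every $(j,\xi)$,
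$$\|\Delta\|,\ \|\hat\Delta\|\lesssim h\Gamma,\qquad\|\Delta-\hat\Delta\|\lesssim h\lambda\Gamma .$$
Lemma 6 and the bound on the idle probability then yield
$$\Big\|\sum_op_o\Delta_o(x)+\theta h\nabla F(x)\Big\|\lesssim h\lambda\Gamma .$$
By (5) and $B\lambda\le1$, there is a number $E\lesssim h\Gamma$ such that
$$\Big\|\sum_{i\le k}\Delta_{o_i}(x)+k\theta h\nabla F(x)\Big\|\le E\qquad\text{for all }k\le B. \tag{7}$$

Each move is the identity plus a $2\lambda|s_i|$-Lipschitz map. So $\Delta_o$ has Lipschitz constant at most $e^{6M\lambda}-1\le12M\lambda$.

Let $x_0=x,x_1,\dots,x_B$ be the block iterates of the window. Put $r=\max_k\|x_k-x\|$ and $\eta=B\theta h$. Replacing each $\Delta_{o_i}(x)$ in (7) by $\Delta_{o_i}(x_{i-1})$ changes the sum by at most $12M\lambda Br\le r/8$. Hence $r\le\frac87(\eta\gamma+E)$, and
$$x_B=x-\eta(\nabla F(x)+e),\qquad\|e\|\le\gamma/7+2E/\eta .$$

We have $\theta/(192ML)\le\eta\le1/L$, so $E/\eta\lesssim\lambda\Gamma/\theta$. By (6), $\|e\|\le\gamma/4+\epsilon_0$ for some $\epsilon_0\lesssim\lambda^2\zeta/\theta$ that does not depend on $x$. Smoothness now gives
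$$F(x_B)\le F(x)-\frac\eta2\gamma^2+\frac\eta2\|e\|^2\le F(x)-\frac\eta4\gamma^2+\eta\epsilon_0^2. \tag{8}$$

### C.3 Choice of Parameters

If $p<4$ and $\lceil6/(4-p)\rceil<M$, use (b) with $q=\lceil6/(4-p)\rceil$. Otherwise use (a). In either case, any fixed polynomial in $S$ obeys the bounds claimed for $C_p$.

Put $u=\theta\lambda$ and $\theta_1=\theta/\nu\in[1/(9q^2),1]$. In case (a), $\lambda=u/\theta_1$. In case (b),
$$\lambda=(u/\theta_1)^{\frac q{q+1}},\qquad\frac\lambda\theta=\frac{(u/\theta_1)^{\frac{q-1}{q+1}}}{\theta_1},\qquad\frac{\lambda^4}{\theta^2}=\frac{(u/\theta_1)^{4-\frac6{q+1}}}{\theta_1^2}.$$
In both cases, (6) holds for all $u\le u_0$, where $1/u_0\lesssim(1+\beta)^{3/2}$. For such $u$, we have $\epsilon_0^2\lesssim u^p\zeta^2$.

A window takes $2MB\le1/(48u)$ rounds. If at least one window fits, the number $N$ of windows satisfies $N\eta\ge uR/(4ML)$.

*Strongly convex case.* Inequality (8) gives
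$$F(x^{(R)})-F^*\le Ae^{-uR/(8M\kappa)}+2\epsilon_0^2/\mu .$$
Take $u=32M\kappa\log R/R$. Then a window fits, and $u\le u_0$ when $R\ge C_p\kappa^2\log R$. This proves the first bound.

*Non-convex case.* Summing (8) gives
$$\min_{r\le R}\|\nabla F(x^{(r)})\|^2\lesssim\frac{LA}{uR}+u^p\zeta^2 .$$
This also holds if no window fits, since then $uR<1$ and $\|\nabla F(x^{(0)})\|^2\le2LA$. Take $u=\min\{u_0,(LA/(\zeta^2R))^{1/(p+1)}\}$. ∎

## Appendix D. Proof of Theorem 4

As in Appendix C, one prescribed visit can be carried out per round, so it suffices to count visits. Throughout, "uniformly" means uniformly over all instances, in all dimensions, that satisfy Assumptions 3 and 4 with the given parameters.

### D.1 Operations and Their Costs

An *operation* assigns to each instance a map $\mathbb R^d\to\mathbb R^d$, with uniformly bounded Lipschitz constant and uniformly bounded value at $0$. It has *cost* $T$ if, on every ball around $0$, it can be uniformly approximated to any accuracy by a fixed sequence of $T$ visits of the form (1).

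We use two closure properties.

- **Limits preserve cost.** An operation that is a uniform limit on balls of operations of cost $T$ has cost $T$. This is immediate from the definition.
- **Costs add under composition.** Approximate the outer operation on a ball that contains all outputs of the inner approximation. The inner error is then multiplied only by the Lipschitz constant of the outer operation.

Scalings $z\mapsto sz$ and steps $z\mapsto z-\eta\nabla F_m(z)$ have cost one, for all real $s$ and $\eta$. If $|\eta|L\le1/2$, the inverse of the step also has cost one. Indeed, the local iteration $y\leftarrow z+\eta\nabla F_m(y)$ converges to it uniformly on balls.

A uniformly bounded, instance-dependent vector $v$ has *cost* $T$ if the translation $z\mapsto z+sv$ has cost $T$ for every real $s$. The zero vector has cost one, and costs add under linear combinations. Since the initial model is $0$, a vector of cost $T$ can be output to any accuracy in $T$ visits.

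Finally, suppose that a linear operation $U$ and its inverse both have cost $T_1$, and that $v$ has cost $T_2$. Then $Uv$ has cost $2T_1+T_2$, because
$$U(U^{-1}z+sv)=z+sUv. \tag{9}$$

### D.2 One Newton Step

**Lemma 7.** *Let $\hat x$ have cost $T\ge1$, and put $H_m=\nabla^2F_m(\hat x)$. Then $\nabla F_m(\hat x)$ has cost $\mathcal O(T)$. For $|\eta|L\le1/2$, so do $I-\eta H_m$ and its inverse.*

*Proof.* For $\rho>0$, the map $Z_\rho(z)=\hat x+\rho z$ and its inverse have cost $T+1$. Apply $Z_\rho$, then the step $z\mapsto z+\rho s\nabla F_m(z)$, then $Z_\rho^{-1}$. The result is
$$z\mapsto z+s\nabla F_m(\hat x+\rho z).$$
Letting $\rho\to0$ proves the first claim.

It follows that $\Phi(z)=z-\eta(\nabla F_m(z)-\nabla F_m(\hat x))$ and $\Phi^{-1}$ have cost $\mathcal O(T)$. By Assumption 4,
$$\|Z_\rho^{-1}\Phi Z_\rho(z)-(I-\eta H_m)z\|\le|\eta|\,\omega(\rho\|z\|)\,\|z\| .$$
The right side tends to zero uniformly on balls as $\rho\to0$. Both maps fix $0$ and have $2$-Lipschitz inverses, so their inverses converge in the same sense. ∎

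**Lemma 8.** *Let $\hat x$ have cost $T\ge1$, and let $q\ge1$ be an integer. There is a vector $\hat x^+$ of cost $\mathcal O(M\kappa^4q^5T)$ such that, with $e=\|\hat x-x^*\|$,*
$$\|\hat x^+-x^*\|\le\big(\omega(e)/\mu+5\kappa4^{-q}\big)\,e .$$

*Proof.* Let $\bar H=\nabla^2F(\hat x)$, $r=\mu/(2L^2)$ and $Q(\eta)=\prod_m(I-\eta H_m/M)$. For complex $\eta$ with $|\eta|\le r$,
$$\|I-Q(\eta)-\eta\bar H\|\le e^{|\eta|L}-1-|\eta|L\le|\eta|\mu/2. \tag{10}$$
Hence $Y(\eta)=\eta(I-Q(\eta))^{-1}$ extends analytically to this disc, with $\|Y(\eta)\|\le2/\mu$ and $Y(0)=\bar H^{-1}$.

Put $\eta_j=jr/(8q)$ and $b_j=(-1)^{j-1}\binom qj$ for $j=1,\dots,q$. The rule $f\mapsto\sum_jb_jf(\eta_j)$ returns $f(0)$ for polynomials of degree below $q$, and $\sum_j|b_j|\le2^q$. By Cauchy's estimates, the corresponding Taylor remainder of $Y$ is at most $3\cdot8^{-q}/\mu$ on $|\eta|\le r/8$. Therefore
$$\Big\|\sum_jb_jY(\eta_j)-\bar H^{-1}\Big\|\le3\cdot4^{-q}/\mu .$$

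By (10), $\|Q(\eta_j)\|\le1-\eta_j\mu/2$. For $N=\lceil96\kappa^2q^2\rceil$, this gives $\|Q(\eta_j)^N\|\le8^{-q}$. Define
$$\tilde Y=\sum_{j=1}^qb_j\eta_j\sum_{k<N}Q(\eta_j)^k .$$
Since $Y(\eta)-\eta\sum_{k<N}Q(\eta)^k=Q(\eta)^NY(\eta)$, we obtain $\|\tilde Y-\bar H^{-1}\|\le5\cdot4^{-q}/\mu$.

Set $\hat x^+=\hat x-\tilde Y\nabla F(\hat x)$. By Lemma 7 and (9), each of the $qN$ vectors $Q(\eta_j)^k\nabla F(\hat x)$ has cost $\mathcal O(NMT)$. This proves the cost bound.

The exact Newton step from $\hat x$ has error at most $\omega(e)e/\mu$, and $\|\nabla F(\hat x)\|\le Le$. This proves the error bound. ∎

### D.3 Completing the Proof

By Lemma 7, the gradient step $\hat x\mapsto\hat x-\nabla F(\hat x)/L$ multiplies the cost by $\mathcal O(M)$. It contracts the distance to $x^*$ by the factor $1-1/\kappa$. Starting from $0$, we therefore reach any fixed neighborhood of $x^*$ at a cost that depends only on the parameters and on its radius. Since $F(x)-F^*\le L\|x-x^*\|^2/2$, it suffices to bound distances.

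*Continuous Hessians.* Fix $q$ with $6\kappa4^{-q}<1$, and first reach the neighborhood where $\omega(e)/\mu\le\kappa4^{-q}$. Each application of Lemma 8 then multiplies the error by at most $6\kappa4^{-q}$ and the cost by at most $CM\kappa^4q^5$. The resulting exponent is
$$\frac{\log\big(4^q/(6\kappa)\big)}{\log(CM\kappa^4q^5)},$$
which exceeds any given $p$ when $q$ is large enough.

*Hölder Hessians.* Put $\bar e=(2H/\mu)^{1/\chi}e$, and first reach $\bar e\le1/2$. Given $\delta\in(0,1/4)$, choose $q=\mathcal O(\log(\kappa/\delta))$ with $5\kappa4^{-q}\le\delta$. Lemma 8 gives
$$\bar e^+\le\tfrac12\bar e^{1+\chi}+\tfrac12\delta\le\max\{\bar e^{1+\chi},\delta\}.$$
After $\mathcal O(\log\log(1/\delta))$ applications, we have $\bar e\le\delta$. Each application multiplies the cost by $\mathcal O(\log^5(1/\delta))$, so the total cost is $\exp(\mathcal O((\log\log(1/\delta))^2))$. Taking $\delta$ to be a small multiple of $\sqrt\varepsilon$ completes the proof. ∎
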